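# Exact Misclustering Limits in Gaussian Partial Correlation Networks with $T\asymp n$ and Degrees of Order at Least $\sqrt n$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study community detection in the partial correlation network model of Brownlees, Guðmundsson and Lugosi, in which $n$ series are observed $T$ times and the graph is hidden. Their bound on the fraction of misclustered vertices requires $T/n\to\infty$. We treat $T/n\to\alpha\in(0,\infty)$, assuming independent Gaussian observations, known parameters, finitely many degree weights, i.i.d. edge weights and degrees of order at least $\sqrt n$. For any fixed number of communities and all $\alpha$ above a constant, we find the exact limit of the minimax misclustered fraction and approach it in polynomial time. For two symmetric communities we do so for every $\alpha$, which gives the sharp threshold for beating random guessing. When degrees are of order $\sqrt n$, this threshold lies strictly below that of principal components.

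## 1 Introduction

The dependence in a large panel of time series is often described by a network. The series may form groups that are more densely linked internally, and one would like to find these groups although the links are not observed.

Brownlees, Guðmundsson and Lugosi (2022), henceforth BGL, model this situation by building the precision matrix from the Laplacian of a weighted, degree-corrected stochastic block model. Their Blockbuster algorithm applies $k$-means to the row-normalised leading eigenvectors of the sample covariance matrix. If degrees are of order $d$, their Theorem 2 bounds the misclustered fraction by
$$O\Big(\frac nT+\frac{\log n}{d}\Big),$$
provided $T=\Omega(n^{2/\gamma-1})$, where $\gamma<1$ reflects tails and mixing. This leaves open how small the error can be, and what happens when $T$ is comparable to $n$.

We answer both questions for independent Gaussian observations with known parameters, finitely many degree weights, i.i.d. edge weights and $d\gtrsim\sqrt n$. When $T/n$ tends to a large enough constant, the minimax misclustered fraction converges to a number given by a finite-dimensional fixed-point equation. This number is exponentially small in $T/n$, and a polynomial-time algorithm comes within any fixed tolerance of it.

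For two equal communities with edge probabilities $(1\pm\varepsilon)d/n$, the result holds for every limit of $T/n$. With unit edge weights, beating random guessing is possible if and only if
$$\lim\Big[\frac Tn\Big(\frac{a\varepsilon}{1-a\varepsilon}\Big)^2+\frac{\varepsilon^2d^2}{n}\Big(e^{a^2T/d^2}-1-\frac{a^2T}{d^2}\Big)\Big]>1,$$
where $a\in(0,1)$ measures the strength of network dependence. The first term alone gives the threshold of principal components. The second comes from the hidden edges, which carry information collectively even though each is too weak to be detected reliably.

Three lines of research are close to ours. The first concerns communities in unobserved graphs (Wai et al., 2020; Schaub, Segarra and Tsitsiklis, 2020). Recently, Martin et al. (2026) obtained misclustering bounds for covariance-based spectral clustering in network autoregressions, with exact recovery when $T\gtrsim n^2\log^2n$. These works give sufficient conditions for recovery.

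The second computes exact Bayes risks in low-rank models (Deshpande, Abbe and Montanari, 2017; Lelarge and Miolane, 2019; Miolane, 2017). Our two-community equation has the same form as that of the contextual block model (Deshpande et al., 2018; Lu and Sen, 2023; Ma and Nandy, 2023). There, a graph and a covariate matrix are observed and are independent given the labels. Here both terms arise from one sample whose covariance depends on all the hidden edges.

The third studies entrywise transformations of sample covariance matrices (El Karoui, 2010; Cheng and Singer, 2013), whose nonlinear part behaves like an independent Wigner matrix. Feldman, Misiakiewicz and Romanov (2024) use this to improve on principal components for a spike with order $\sqrt n$ nonzero entries. Our spikes are dense, and our lower bound applies to all estimators.

Section 2 contains the model, the algorithm and the results. Section 3 evaluates the limit in an example and Section 4 concludes. Proofs are in the Appendix.

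## 2 Methodology

A *type* is a pair consisting of a community and a degree weight. There are $r$ distinct types. Type $s$ has community $c(s)\in\{1,\dots,k\}$, degree weight $\vartheta_s>0$ and frequency $\pi_s>0$, and every community occurs. Let $B$ be a positive definite $k\times k$ matrix with positive entries, and put $P_{su}=\vartheta_s\vartheta_uB_{c(s)c(u)}$. Vertex $i$ has type $z_i$, and $Z$ is the $n\times r$ matrix with rows $e_{z_i}^\top$.

**Definition 1 (Gaussian partial correlation model).** Independently for $i<j$, an edge is present with probability $dP_{z_iz_j}/n\le1$. Edge weights are independent copies of a variable $w$ with compact support in $(0,\infty)$ and mean one. Let $A$ and $D$ be the weighted adjacency and degree matrices, and let $M=D^{-1/2}AD^{-1/2}$, with zero rows for isolated vertices. Given the graph, $Y_1,\dots,Y_T$ are independent $N(0,\Sigma)$, where
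$$\Sigma=(I-aM)^{-1},\qquad a=\phi/(1+\phi),\quad \phi>0 .$$

Up to a scale factor, $\Sigma^{-1}$ is the precision matrix $I+\phi(I-M)$ of BGL. We write $Y$ for the $T\times n$ data matrix, $y_j$ for its columns, and $\hat\Sigma=Y^\top Y/T$.

**Assumption 1.** The parameters $k,r,\pi,P,\phi$ and the law of $w$ are fixed and known. Moreover $T/n\to\alpha\in(0,\infty)$ and $T/d^2\to\tau\in[0,\infty)$, with $\alpha,\tau$ known.

Let $\mathcal Z_n$ be the set of type vectors whose empirical frequencies are within $n^{-1/3}$ of $\pi$. The loss of an estimator is the fraction of vertices assigned to the wrong community, minimised over relabellings. The minimax risk is
$$\mathcal R_n=\inf_{\text{estimators}}\ \sup_{z\in\mathcal Z_n}\mathbb E[\text{loss}].$$
Its limit is expressed through a classification problem for a single vertex.

**Definition 2 (Gaussian experiment).** For a positive semidefinite $r\times r$ matrix $S$, draw $z\sim\pi$ and observe $G\sim N(Se_z,S)$. The posterior of $z$ is the vector $v=v(G;S)$ with $v_s\propto\pi_s\exp(G_s-S_{ss}/2)$. Define
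$$\Psi(S)=\mathbb E[vv^\top]=\mathbb E[ve_z^\top],\qquad \mathrm{err}(S)=1-\mathbb E\max_c\sum_{s:\,c(s)=c}v_s .$$

Put $\Pi=\mathrm{diag}(\pi)$, $\delta=P\pi$ and $P^{(l)}_{su}=P_{su}(\delta_s\delta_u)^{-l/2}$. Define
$$J=aP^{(1)},\qquad \Gamma=J(I-\Pi J)^{-1},\qquad J_l=a^l\,\mathbb E[w^l]\sqrt{\alpha\tau^{l-1}/l!}\;P^{(l)}\quad(l\ge2),$$
and, for $Q\succeq0$,
$$\mathcal S(Q)=\alpha\Gamma(I+Q\Gamma)^{-1}Q\Gamma+\mathcal N(Q),\qquad \mathcal N(Q)=\sum_{l\ge2}J_lQJ_l+\alpha^{-1}J_2\pi\pi^\top J_2 . \tag{1}$$

The *symmetric model* has $k=r=2$, $\pi=(\frac12,\frac12)$, $P_{11}=P_{22}=1+\varepsilon$ and $P_{12}=1-\varepsilon$, with $0<\varepsilon<1$.

### 2.1 The Cross-Fitted Algorithm

Let $h_l$ be the orthonormal Hermite polynomials and $F(x)=\sum_{l\ge2}J_lh_l(x)$. Thus $F=0$ if $\tau=0$, and otherwise
$$F_{su}(x)=\sqrt{\alpha/\tau}\,P_{su}\,\mathbb E\big[e^{\mu wx-\mu^2w^2/2}-1-\mu wx\big],\qquad\mu=a\sqrt{\tau/(\delta_s\delta_u)} .$$
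For a $T\times r$ matrix $U$ and an $n\times r$ matrix $V$, with rows $U_t^\top$ and $V_j^\top$, the *score* of vertex $i$ is
$$H_i(U,V)=\frac1{\sqrt n}\Big(U^\top y_i+\sum_{j\ne i}F(x_{ij})V_j\Big),\qquad x_{ij}=\frac{y_j^\top y_i}{|y_j|}. \tag{2}$$

The algorithm computes this score from estimates $U,V$ that do not use series $i$. It calls itself on panels with some rows and columns deleted, and deleted indices receive zero rows in $U$ and $V$.

Different calls may label the types differently. Let $\mathfrak G$ be the group of permutation matrices that preserve $\pi$ and $\Gamma$. To *align* $V$ with $V'$ is to replace $V$ by $VO$, where $O\in\mathfrak G$ maximises $\mathrm{tr}(V'^\top(\hat\Sigma_{\rm res}-I)VO)$. Here $\hat\Sigma_{\rm res}$ is the sample covariance of the rows reserved in Step 1 below.

Lemma A5 constructs an initial spectral estimate and a constant $\kappa>0$. Set
$$Q_0=\Psi(\kappa\Gamma),\qquad Q_m=\Psi(\mathcal S(Q_{m-1})). \tag{3}$$

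**Algorithm 1.** INPUT: a panel and a depth $m$. If $m=0$, return the initial estimate. Otherwise:

1. Reserve $\lceil\sqrt T\rceil$ rows. Split the other rows into $\lceil\log n\rceil$ nearly equal folds $\mathcal T$. Split the columns likewise into folds $\mathcal I$.
2. For each pair $(\mathcal I,\mathcal T)$, run depth $m-1$ without $\mathcal I$, $\mathcal T$ and the reserved rows, obtaining $V^{\mathcal I\mathcal T}$. Let $V^{\mathcal I}$ be the result for the first row fold. Align each $V^{\mathcal I\mathcal T}$ with $V^{\mathcal I}$.
3. With $W=\Gamma(I+Q_{m-1}\Gamma)^{-1}$, put $U^{\mathcal I}_t=n^{-1/2}W(V^{\mathcal I\mathcal T})^\top Y_t$ for $t\in\mathcal T$. Compute $H_i=H_i(U^{\mathcal I},V^{\mathcal I})$ for $i\in\mathcal I$.
4. Put $V_i=v(H_i;\mathcal S(Q_{m-1}))$. Apply to the rows in $\mathcal I$ the permutation that aligns $V^{\mathcal I}$ with its counterpart for the first column fold.

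OUTPUT: the matrix $V$. Vertex $i$ is assigned to the community of largest total weight in $V_i$.

For fixed $m$ there are $(\log n)^{O(m)}$ calls, each of polynomial cost. Recursion (3) is a state evolution in the sense of Bayati and Montanari (2011). Cross-fitting, as in Chernozhukov et al. (2018), takes the place of their correction term.

### 2.2 Theory

We first identify the relevant fixed point.

**Lemma 1.** *The map $\Psi\circ\mathcal S$ has a largest fixed point $Q_*$ in the semidefinite order. Put $e_*=\mathrm{err}(\mathcal S(Q_*))$. There are positive $\alpha_0,C,c$, depending only on $\pi,P,\phi$ and the law of $w$, such that for $\alpha\ge\alpha_0$, $\tau\ge 0$ and $\kappa>0$,*
$$Q_m\to Q_*\qquad\text{and}\qquad e_*\le Ce^{-c\alpha(1+\tau^2)} .$$
*In the symmetric model, $Q_m\to Q_*$ for every $\alpha>0$.*

The next result integrates out the hidden edges of one vertex $i$. Let $\mathbb P^\circ$ be the law under which $y_i\sim N(0,I_T)$ and, independently, the other series follow Definition 1 for the graph with vertex $i$ deleted. Let $V_{(i)}$ be $V$ with row $i$ set to zero, and abbreviate
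$$H_i(V)=H_i\big(n^{-1/2}YV_{(i)}J,\ V_{(i)}\big).$$

**Theorem 1 (Likelihood Ratio).** *Consider Definition 1 under Assumption 1. Uniformly in $z\in\mathcal Z_n$ and $i$, the law of $Y$ is the sum of $\mathcal L\cdot\mathbb P^\circ$ and a nonnegative measure of mass $o(1)$, where $\mathcal L\ge0$, $\mathbb E^\circ\mathcal L^2=O(1)$ and, with $s=z_i$,*
$$\mathcal L=\exp\big(H_i(Z)_s-\tfrac12\mathcal S(\Pi)_{ss}\big)+o_{\mathbb P^\circ}(1).$$

Both halves of the main result follow from this expansion.

**Theorem 2 (Misclustered Vertices).** *Consider Definition 1 under Assumption 1.*

*(i) For every $\alpha>0$, $\liminf\mathcal R_n\ge e_*$.*

*(ii) If $\alpha\ge\alpha_0$, then $\mathcal R_n\to e_*$. For every $\eta>0$ there is a fixed depth at which Algorithm 1 has expected loss at most $e_*+\eta+o(1)$, uniformly over $\mathcal Z_n$.*

For the symmetric model, let $w'$ be an independent copy of $w$, let $g\sim N(0,1)$ have distribution function $\Phi$, and put
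$$\theta=\frac{a\varepsilon}{1-a\varepsilon},\qquad\lambda=\frac\alpha\tau\,\mathbb E\big[e^{a^2\tau ww'}-1-a^2\tau ww'\big],\qquad q(x)=\mathbb E\tanh(x+\sqrt x\,g),$$
with $\lambda=0$ when $\tau=0$. Let $x_*$ be the largest solution of
$$x=\frac{\alpha\theta^2q(x)}{1+\theta q(x)}+\varepsilon^2\lambda\,q(x). \tag{4}$$

**Theorem 3 (Two Communities).** *Consider the symmetric model under Assumption 1, with any $\alpha>0$.*

*(i) We have $\mathcal R_n\to\Phi(-\sqrt{x_*})$. This limit is below $1/2$ if and only if*
$$\nu:=\alpha\theta^2+\varepsilon^2\lambda>1 .$$
*In that case Algorithm 1 approaches it as in Theorem 2(ii).*

*(ii) If $\alpha\theta^2>1$, the loss of Blockbuster is at least $\Phi(-\sqrt{x_B})-o_P(1)$, where $x_B=(\alpha\theta^2-1)/(1+\theta)<x_*$.*

### 2.3 Discussion

The three terms of $\mathcal S$ correspond to three sources of information about a vertex. The first is its correlation with the estimated community factors. The second is the shape of the empirical distribution of its correlations with each group, which its hidden edges skew to the right. The third is its sample variance. Only the first survives when $d\gg\sqrt n$.

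Our conclusions are sharper than those of BGL and hold for shorter samples, but our assumptions are stronger. BGL allow non-Gaussian mixing data, unknown parameters, more general weights and degrees down to $\log n$, and we make no upper-bound claim in that generality. Independent Gaussian data satisfy their Assumption 2, so the lower bound also limits what can be guaranteed over their class of processes.

Outside the symmetric model, we prove only the lower bound when $\alpha<\alpha_0$.

## 3 Numerical Illustration

Take the symmetric model with $\phi=5$, $\varepsilon=0.6$, unit weights and $d=\sqrt n/3$. Then $\theta=1$ and
$$\nu=\alpha+0.04\,(e^{6.25\alpha}-1-6.25\alpha).$$
Principal components become informative at $T=n$, whereas the true threshold is $T\approx0.46\,n$. At $T=n$ the limiting minimax error is about $2.4\times10^{-6}$. With $T=2n$, the lower bound on Blockbuster's limiting error is still about $0.24$. These figures are evaluations of the limit formulas, and we do not bound the speed of convergence.

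## 4 Conclusion

For Gaussian partial correlation networks satisfying Assumption 1, we determined the limiting minimax misclustered fraction when $T/n$ is a large enough constant, and for every limiting ratio in the symmetric two-community model. A polynomial-time algorithm approaches this limit. When degrees are of order $\sqrt n$, nonlinear functions of the sample correlations lower the two-community threshold below that of principal components.

## A Proofs of Main Results

Constants $C,c$ depend only on the fixed parameters, and "whp" means with probability tending to one. We write $\|\cdot\|$ for the operator norm. Asymptotic statements are proved along arbitrary sequences of $z\in\mathcal Z_n$, vertices and folds, so they hold uniformly. We use the identities
$$\Gamma=J+J\Pi\Gamma=J+\Gamma\Pi J,\qquad J\bar R=\Gamma\Pi,\quad\text{where }\bar R:=\Pi+\Pi\Gamma\Pi .$$

The matrix $\Pi^{1/2}P^{(1)}\Pi^{1/2}$ is positive semidefinite of rank $k$ and is similar to a stochastic matrix. Hence $\Gamma=\Lambda\Lambda^\top$ for an $r\times k$ matrix $\Lambda$ of full rank, and $\Gamma$ has the same kernel as $J$.

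The ratio $\delta_s/\vartheta_s$ depends only on $c(s)$. So row $s$ of $P^{(l)}$ is $\vartheta_s^{1-l/2}$ times a vector determined by $c(s)$, and these $k$ vectors are linearly independent. Thus each of $P^{(1)},P^{(3)},\Gamma,\Lambda$ has distinct rows.

An element of $\mathfrak G$ preserves $J=\Gamma(I+\Pi\Gamma)^{-1}$ and the Perron vector $(\sqrt{\delta_s})_s$ of $J\Pi$. It therefore preserves $P$ and $F$, and it maps communities to communities.

**Proof of Lemma 1.** The experiment of Definition 2 is equivalent to observing $S^{1/2}e_z$ plus standard Gaussian noise. If $S\preceq S'$, then $S^{1/2}=KS'^{1/2}$ for a contraction $K$, so the first experiment can be simulated from the second. Hence $\Psi$ is nondecreasing and $\mathrm{err}$ is nonincreasing. Both are continuous, and $\Psi\preceq\Pi$.

The first term of (1) equals $\alpha\Lambda[I-(I+\Lambda^\top Q\Lambda)^{-1}]\Lambda^\top$, so $\mathcal S$ is nondecreasing too. The iterates of $\Psi\circ\mathcal S$ from $\Pi$ therefore decrease to a fixed point $Q_*$ that dominates all others.

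For $x>0$, the experiment $x\Gamma$ observes $\sqrt x\Lambda^\top e_z$ plus noise. Its likelihoods are linearly independent functions, so $\Psi(x\Gamma)\succ0$. By induction every $Q_m$ is positive definite and commutes with $\mathfrak G$, and $\mathcal S(Q_m)$ dominates a positive multiple of $\Gamma$.

*Large $\alpha$.* In this part constants do not depend on $\alpha,\tau,\kappa$. Let $\theta_0$ be the smallest eigenvalue of $\Lambda^\top\Pi\Lambda$. Comparing the posterior mean of $\Lambda^\top e_z$ with its best linear predictor gives $\Lambda^\top\Psi(x\Gamma)\Lambda\succeq x\theta_0^2(1+x\theta_0)^{-1}I$. Hence
$$\mathcal S(\Psi(x\Gamma))\succeq\frac{\alpha\theta_0^2x}{1+(\theta_0+\theta_0^2)x}\,\Gamma .$$
For large $\alpha$, the iterates of this scalar map converge from any positive start to $(\alpha\theta_0^2-1)/(\theta_0+\theta_0^2)$. Also $\Psi(x\Gamma)\to\Pi$ as $x\to\infty$. So for large $\alpha$, both $Q_*$ and all but finitely many $Q_m$ lie in $\mathcal K=\{\Pi/2\preceq Q\preceq\Pi\}$.

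On $\mathcal K$, the map $\mathcal S$ is $C\alpha e^{C\tau}$-Lipschitz and $\mathcal S(Q)\succeq c\alpha\Gamma+\frac12J_3\Pi J_3$. Thus every $S$ in the convex hull of $\mathcal S(\mathcal K)$ satisfies $(e_s-e_u)^\top S(e_s-e_u)\ge c\alpha(1+\tau^2)$ for $s\ne u$. A union bound gives
$$\mathbb E[1-\max_sv_s]\le Ce^{-c\alpha(1+\tau^2)}, \tag{5}$$
which bounds $e_*$.

The first two derivatives of $v$ in $G$ are bounded by $C(1-\max_sv_s)$. By Gaussian interpolation, the derivative of $\Psi$ on this hull obeys a bound of the form (5). Hence $\Psi\circ\mathcal S$ has Lipschitz constant at most $C\alpha e^{C\tau-c\alpha(1+\tau^2)}$ on $\mathcal K$. This is at most $1/2$ for all $\tau$ once $\alpha\ge\alpha_0$, so $Q_m\to Q_*$.

*Symmetric model.* Let $\mathbf e=(1,-1)^\top$. Then $\Gamma=\phi\mathbf 1\mathbf 1^\top+\theta\mathbf e\mathbf e^\top$ and $J_l=\sqrt{c_l}\,P$, where $\sum_{l\ge2}c_l=\lambda$. For $S=x'\mathbf 1\mathbf 1^\top+x\mathbf e\mathbf e^\top$ we have
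$$\Psi(S)=\tfrac14\big(\mathbf 1\mathbf 1^\top+q(x)\mathbf e\mathbf e^\top\big),\qquad\mathrm{err}(S)=\Phi(-\sqrt x).$$
Substitution in (1) shows that the iterations from $\Pi$ and from $Q_0$ both reduce to iterating the right side of (4).

The function $\mathrm{sech}$ is the characteristic function of a variable $\omega$ with variance one. A change of measure gives
$$1-q(x)=e^{-x/2}\,\mathbb E\,\mathrm{sech}(\sqrt xg)=\mathbb Ee^{-x(1+\omega^2)/2}.$$
So the right side of (4) is bounded, increasing and strictly concave, and it vanishes at zero with slope $\nu$. Its iterates from any positive point converge to $x_*$, and $x_*>0$ exactly when $\nu>1$. ∎

Call a graph *regular* if its degrees $d_j$ and its adjacency matrix satisfy
$$\max_j|d_j/(d\delta_{z_j})-1|\le n^{-1/5},\qquad\|A/d-ZPZ^\top/n\|\le n^{-1/5}.$$
Let $\mathcal E_0$ be the event that the graph and all its subgraphs with one vertex deleted are regular. Let $\hat C$ be the matrix with entries $y_j^\top y_{j'}/(|y_j||y_{j'}|)$, and let $\hat C^{\circ l}$ be its entrywise power. Let $\mathcal E$ be the event that $\mathcal E_0$ holds and that $\|\hat C\|\le C$ whenever $\hat C$ is computed from at least $3T/4$ of the rows.

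**Lemma A1.** *The event $\mathcal E$ holds whp. Conditionally on any regular graph on $n$ or $n-1$ vertices:*

*(a) $\|\Sigma-I-Z\Gamma Z^\top/n\|\to0$. The matrices $\Sigma-I$, $M\Sigma M$ and $\Sigma(\Sigma-I)$ have entries in $[0,C/d]$ and row sums at most $C$.*

*(b) Whp $\|\hat\Sigma\|\le C$ and all entries of $\hat\Sigma-I$ are $O(\sqrt{\log n/n})$. Also $Z^\top\hat\Sigma Z/n\to\bar R$ in probability.*

*(c) $\|\hat C^{\circ2}-I-\mathbf 1\mathbf 1^\top/T\|+\sup_{l\ge3}\|\hat C^{\circ l}-I\|\to0$ in probability.*

*Proof.* The scalar and matrix Bernstein inequalities bound both deviations in the definition of regularity by $O(n^{-1/4}\sqrt{\log n})$ whp. Deleting a vertex changes the other degrees by $O(1)$ and passes to a submatrix of $A$. Whp $\|Y\|^2\le Cn$, and, since $\Sigma_{jj}\ge1$, every column has at least $T/2$ entries of modulus at least $1/2$. Thus $\mathcal E$ holds whp.

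For (a), we have $\|M\|\le1$ and $\|M-ZP^{(1)}Z^\top/n\|\to0$. The matrix $M^l=D^{1/2}(D^{-1}A)^lD^{-1/2}$ has row sums at most $C$, uniformly in $l$. Its entries are therefore at most $C/d$ for $l\ge1$. Summing the Neumann series proves (a). Part (b) follows from (a) and standard Gaussian concentration.

For $l\ge3$, the absolute row sums of $\hat C^{\circ l}-I$ are at most $\|\hat C\|^2\max_{j\ne j'}|\hat C_{jj'}|\to0$.

For $l=2$, write $\hat\Sigma=\Sigma^{1/2}\hat\Sigma_0\Sigma^{1/2}$, where $\hat\Sigma_0$ is a sample covariance of standard Gaussian vectors. El Karoui (2010, Theorem 2.1, with $f(x)=x^2$) gives $\|\hat\Sigma_0^{\circ2}-I-\mathbf 1\mathbf 1^\top/T\|\to0$ in probability when $T\asymp n$. By (a), $\Sigma^{1/2}=I+K+o(1)$ with $K=Z\Gamma_1Z^\top/n$ and $\Gamma_1$ bounded. The rows of $K$ and $\hat\Sigma_0K$ have Euclidean norm $o_P(1)$ uniformly, hence so do those of $\hat\Sigma-\hat\Sigma_0$. By Cauchy–Schwarz, the absolute row sums of $\hat\Sigma^{\circ2}-\hat\Sigma_0^{\circ2}$ are uniformly $o_P(1)$. Rescaling by the diagonal completes the proof. ∎

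A variable is *$i$-free* if it depends only on $z$, the columns other than $y_i$, and independent auxiliary randomness. A pair $(U,V)$ is *admissible* if it is $i$-free and $\|U\|_F^2+\sum_j|V_j|^4=O_P(n)$. We write $\mathrm{Cov}^\circ$ for covariance under $\mathbb P^\circ$ given all $i$-free variables.

**Lemma A2.** *Under $\mathbb P^\circ$, also conditionally on a regular graph, the scores of finitely many admissible pairs are asymptotically jointly centred Gaussian given the $i$-free variables. With $\bar v=V^\top\mathbf 1/n$,*
$$\mathrm{Cov}^\circ\big(H_i(U,V),H_i(U',V')\big)=\frac{U^\top U'}n+\sum_{l\ge2}J_l\frac{V^\top V'}nJ_l+\frac1\alpha J_2\bar v\bar v'^\top J_2+o_P(1). \tag{6}$$
*If $\|\hat C\|\le C$ for the other columns and $\|U\|_F^2+\|V\|_F^2\le n$, each conditional moment of $H_i(U,V)$ is bounded.*

*Proof.* Conditionally, the $x_{ij}$ are standard Gaussian with correlation matrix $\hat C$. Hermite polynomials of different degrees are uncorrelated, and those of degree $l$ have covariance matrix $\hat C^{\circ l}$. Lemma A1(c) gives (6).

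Let $f(y_i)$ be a linear combination of coordinates of the scores. The derivatives $F'$ and $F''$ are bounded by $Ce^{C|x|}$. Hence $|\nabla f|$ has bounded moments, and the Gaussian Poincaré inequality in $L^p$ gives the last assertion. Moreover
$$\mathbb E\|\nabla^2f\|^4\le Cn^{-2}\sum_j|V_j|^4=O_P(1/n),$$
where the sum includes all the pairs. By Chatterjee (2009, Theorem 2.2), the total variation distance from $f$ to the normal law with the same mean and variance is at most
$$2\sqrt5\,(\mathbb E|\nabla f|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}/\mathrm{Var}f .$$
The case of vanishing variance is trivial, so the Cramér–Wold device finishes the proof. ∎

In particular, $\mathrm{Cov}^\circ(H_i(Z))\to\alpha J\bar RJ+\mathcal N(\Pi)=\mathcal S(\Pi)$.

**Proof of Theorem 1.** Condition on a regular graph on the vertices other than $i$. In this proof $M,\Sigma,Y,\hat\Sigma$ refer to those vertices. Put $y=y_i$, $s=z_i$ and $\tau_n=T/d^2$.

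The weights $b_j=A_{ij}$ are independent and are nonzero with probabilities $p_j=dP_{sz_j}/n$. Let $b'$ be an independent copy of $b$. Define
$$\beta_j=\frac{ab_j}{d\sqrt{\delta_s\delta_{z_j}}},\qquad\Omega=\Big\{\Big|\sum_jb_j/(d\delta_s)-1\Big|\le n^{-1/5}\Big\}.$$
The entries of $\Sigma b$ are bounded and sum to at most $C\sum_jb_j$. Integrating first over $b'$ and then over $b$, we get for every fixed $h>0$
$$\mathbb Ee^{h\tau_nb^\top\Sigma b'}\le\mathbb Ee^{C_h\tau_n(d/n)\sum_jb_j}\le e^{C_h'\tau_nd^2/n}=O(1). \tag{7}$$

*Step 1: removing the random degrees.* For $b\in\Omega$, the full precision matrix is
$$\begin{pmatrix}1&-\gamma^\top\\-\gamma&\Sigma^{-1}-\Delta\end{pmatrix},\qquad\gamma_j=(1+o(1))\beta_j,\qquad0\le-\Delta_{jj'}\le CM_{jj'}(b_j+b_{j'})/d .$$
Let $f_b$ be the resulting density of the data with respect to $\mathbb P^\circ$. Let $\tilde f_b$ be the density when $(\gamma,\Delta)$ is replaced by $(\beta,0)$. Set $\mathcal L=\mathbb E_b[1_\Omega f_b]$.

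Take $b,b'\in\Omega$, $f\in\{f_b,\tilde f_b\}$ and $f'\in\{f_{b'},\tilde f_{b'}\}$, with parameters $(\gamma,\Delta)$ and $(\gamma',\Delta')$. Put $\Sigma_{uv}=(\Sigma^{-1}-u\Delta-v\Delta')^{-1}$. Gaussian integration and Schur complements give
$$\begin{aligned}\frac2T\log\mathbb E^\circ[ff']={}&\int_0^1\!\!\int_0^1\mathrm{tr}(\Sigma_{uv}\Delta\Sigma_{uv}\Delta')\,du\,dv\\&+\log\frac{(1-\gamma^\top\Sigma_{10}\gamma)(1-\gamma'^\top\Sigma_{01}\gamma')}{1-(\gamma+\gamma')^\top\Sigma_{11}(\gamma+\gamma')}.\end{aligned} \tag{8}$$

Entrywise, $M+(u\Delta+v\Delta')/a$ lies between $(1-C/d)M$ and $M$. The Neumann series then gives, entrywise,
$$\Sigma_{uv}\ge0,\qquad0\le\Sigma-\Sigma_{uv}\le(C/d)\,\Sigma(\Sigma-I).$$
So the trace in (8) is nonnegative and at most
$$\frac C{d^2}\sum_{j,j'}b_jb'_{j'}\big[(M\Sigma)_{jj'}^2+(M\Sigma M)_{jj'}\Sigma_{jj'}\big]\le\frac C{d^3}\,b^\top\Sigma b' .$$

Replacing each $\Sigma_{uv}$ by $\Sigma$ in the logarithm costs at most $Cd^{-3}(b+b')^\top\Sigma(\Sigma-I)(b+b')$. After multiplication by $T$, this is bounded for $b,b'\in\Omega$ and has mean $O(Td^{-3}(1+d^2/n))=o(1)$.

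All quadratic forms in (8) are $O(1/d)$, and their summands are nonnegative. Expanding the logarithm to second order yields
$$\log\mathbb E^\circ[ff']=(1+o(1))\,T\beta^\top\Sigma\beta'+\tfrac T2(\beta^\top\Sigma\beta)(\beta'^\top\Sigma\beta')+o_P(1),$$
where the last two terms are uniformly bounded. By (7), the exponential of this expression is uniformly integrable in $(b,b')$. All four choices of $(f,f')$ therefore have the same bounded expectation up to $o(1)$. Consequently
$$\mathbb E^\circ\mathcal L^2=O(1),\qquad\mathbb E^\circ\big(\mathcal L-\mathbb E_b[1_\Omega\tilde f_b]\big)^2\to0 .$$

*Step 2: passing to a product.* Let $g_b=\exp(y^\top Y\beta-T|\beta|^2/2)$ and $\Omega'=\{\sum_jb_j\le C_1d\}\supset\Omega$. On $\{\|\hat\Sigma\|\le C\}$ we have $\mathbb E^\circ[g_b\mid Y]\le e^{C\sum_jb_j}$. For large $C_1$, a Chernoff bound gives $\mathbb E_b[1_{\Omega'^c}g_b]=o_P(1)$.

On $\Omega'$ we have $\tilde f_b=(1-\beta^\top\Sigma\beta)^{T/2}e^{y^\top Y\beta}$. Hence $g_b=e^{\rho(b)}\tilde f_b$, where
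$$\rho(b)=\tfrac T2\beta^\top(\Sigma-I)\beta+\tfrac T4(\beta^\top\Sigma\beta)^2+o(1).$$
By Lemma A1(a), the first term has bounded mean and variance $O(\tau_n^2(1/d+d/n+d^3/n^2))=o(1)$. The second term is bounded on $\Omega'$, and it concentrates because $\beta^\top\Sigma\beta=\mathbb E|\beta|^2+O_P(d^{-3/2}+1/T)$. So $\rho(b)=\rho_n+o_P(1)$ with $\rho_n$ deterministic and bounded.

On $\Omega'$ we also have $\rho(b)\le C+C\tau_n\sum_{j\ne j'}b_jb_{j'}\Sigma_{jj'}$. This sum is four times the average, over uniformly random index sets $\mathcal J$, of its part with $j\in\mathcal J$ and $j'\notin\mathcal J$. Jensen's inequality, nonnegativity and (7) show that $1_{\Omega'}e^{\rho(b)}$ is uniformly integrable. Thus $\mathbb E_b[1_{\Omega'}|1_\Omega-e^{\rho(b)-\rho_n}|]\to0$, and
$$\mathcal L=e^{-\rho_n}\mathbb E_bg_b+o_P(1)=e^{-\rho_n}\prod_j(1+\zeta_j)+o_P(1).$$
Here, with $\mu_j=a\sqrt{\tau_n/(\delta_s\delta_{z_j})}$,
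$$\zeta_j=p_j\,\mathbb E_w\big[\exp(\mu_jw\hat\Sigma_{jj}^{1/2}x_{ij}-\mu_j^2w^2/2)-1\big].$$

*Step 3: expanding the product.* Since $p_j\mu_j=O(n^{-1/2})$, both $\sqrt n\zeta_j$ and its derivative in $x=x_{ij}$ are bounded by $Ce^{C|x|}$. Hence $\sum_j|\zeta_j|^3=o_P(1)$. By the Poincaré inequality, $\sum_j\zeta_j^2$ has conditional variance $O(1/n)$ given $Y$. By Lemma A1(b), its conditional mean is a bounded deterministic number plus $o_P(1)$.

Next,
$$\sum_j\mathbb E^\circ[\zeta_j\mid Y]=\tfrac12\mathbb E[w^2]\sum_jp_j\mu_j^2(\hat\Sigma_{jj}-1)+O_P(d\tau_n^2\log n/n).$$
The remainder vanishes. The sum on the right has mean $O(\tau_n)$ and variance $O(\tau_n/n)$.

Finally, the derivative of $\sqrt n\zeta_j$ converges to $\sqrt\alpha J_{sz_j}+F'_{sz_j}(x)$ in Gaussian $L^2$, uniformly in $j$. So does the derivative of the $j$-th summand of $\sqrt nH_i(Z)_s$. The Poincaré inequality gives
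$$\sum_j\big(\zeta_j-\mathbb E^\circ[\zeta_j\mid Y]\big)=H_i(Z)_s+o_P(1).$$

We have shown that $\mathcal L=\exp(H_i(Z)_s-c_n)+o_P(1)$ with $c_n$ deterministic and bounded. Now $\mathcal L$ is bounded in $L^2$ and has mean $\mathbb P(\Omega)\to1$. Lemma A2 therefore forces $c_n-\mathcal S(\Pi)_{ss}/2\to0$.

The resulting approximation does not involve the graph on which we conditioned. Set $\mathcal L=0$ when that graph is not regular, and replace $\mathcal L$ by its $\mathbb P^\circ$-conditional expectation given the data. Uniform integrability preserves the approximation. ∎

The construction also gives
$$\mathbb P(Y\in\cdot\,,\ \mathcal E_0)\le\mathcal L\cdot\mathbb P^\circ. \tag{9}$$
The next lemma is a form of Le Cam's third lemma.

**Lemma A3.** *An $i$-free event has the same probability under $\mathbb P$ and $\mathbb P^\circ$, up to $o(1)$. Let $H$ collect the scores of finitely many admissible pairs, and let $X$ be tight and $i$-free. For bounded continuous $\psi$, we have $\mathbb E\psi(X,H)-\mathbb E\psi(X,G)\to0$, where, given the $i$-free variables,*
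$$G\sim N\big(\mathrm{Cov}^\circ(H,H_i(Z))\,e_{z_i},\ \mathrm{Cov}^\circ(H)\big).$$

*Proof.* Pass to a subsequence on which $X$, $z_i$ and the conditional covariances converge jointly in law under $\mathbb P^\circ$. By Lemma A2, $(H,H_i(Z))$ converges with them to a conditionally Gaussian vector. By Theorem 1 and uniform integrability, the limit under $\mathbb P$ is obtained by an exponential tilt of conditional mean one. This leaves the law of $X$ unchanged and shifts the Gaussian mean as stated. Taking $X$ to be an indicator proves the first assertion. ∎

**Proof of Theorem 2(i).** We use the cavity method, which compares the posterior with and without one vertex (Talagrand, 2011), and the pinning argument of Montanari (2008) and Coja-Oghlan et al. (2018). Draw the types independently from $\pi$. Then $z\in\mathcal Z_n$ whp, so the preceding results apply and it suffices to bound the Bayes risk. Take $i=1$.

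*Step 1: pinning.* Let $\mathcal D_K$ consist of $Y$ and the last $K$ types. Under both $\mathbb P$ and $\mathbb P^\circ$, exchangeability and the chain rule for mutual information give
$$\sum_{K\le\sqrt n}\mathrm I(z_2;z_3\mid\mathcal D_K)=\sum_{K\le\sqrt n}\mathrm I(z_2;z_{n-K}\mid\mathcal D_K)\le\log r .$$
Fix $K\le\sqrt n$ for which the summand is $o(1)$ under both laws, and write $\mathcal D=\mathcal D_K$. Let $V=\mathbb E[Z\mid\mathcal D]$ and $V^\circ=\mathbb E^\circ[Z\mid\mathcal D]$. The matrix $V^\circ$ is 1-free.

By Pinsker's inequality, the conditional covariance matrix of the entries of $Z$ has Frobenius norm $o_P(n)$. Hence, for any $n\times r$ matrix $X$ that is independent of $Z$ given $\mathcal D$ and has $\|X\|_F^2=O_P(n)$,
$$X^\top(Z-V)=o_{\mathbb P}(n),\qquad X^\top(Z-V^\circ)=o_{\mathbb P^\circ}(n). \tag{10}$$
By Theorem 1, convergence in $\mathbb P^\circ$-probability implies convergence in $\mathbb P$-probability. Taking $X=V-V^\circ$ in (10) gives $\|V-V^\circ\|_F^2=o_{\mathbb P}(n)$.

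Put $\hat Q=V^\top V/n$ and $\hat R=V^\top\hat\Sigma V/n$. They differ by $o_P(1)$ from their 1-free versions built from $V^\circ_{(1)}$. Along a subsequence attaining the lower limit of the Bayes risk, we may assume that $(\hat Q,\hat R)$ converges in law to some $(Q,R)$. By Lemma A3, $z_1$ is independent of $(Q,R)$ in the limit. By (6) and (10), both $S^\circ:=\mathrm{Cov}^\circ(H_1(V^\circ))$ and $\mathrm{Cov}^\circ(H_1(V^\circ),H_1(Z))$ converge, jointly with $(\hat Q,\hat R)$, to
$$S=\alpha JRJ+\mathcal N(Q).$$

*Step 2: the posterior of one type.* Work under $\mathbb P^\circ$, where $z_1$ is independent of $\mathcal D$ and of the other types. Let
$$\bar{\mathcal L}_s=\mathbb E^\circ[\mathcal L\mid\mathcal D,z_1=s],\qquad\ell_s=\exp\big(H_1(V^\circ)_s-S^\circ_{ss}/2\big).$$
Let $\xi=H_1(Z-V^\circ)_s$ and $\omega=(\mathcal S(\Pi)_{ss}-S^\circ_{ss})_+$. By (6) and (10), $\xi$ has conditional variance $\omega+o_P(1)$. On $\{z_1=s\}$, Theorem 1 reads $\mathcal L=\ell_se^{\xi-\omega/2}+o_P(1)$.

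Draw a second copy of $Z$, independently given $\mathcal D$. By (6) and (10), the two copies of $\xi$ have vanishing covariance. Lemma A2 and a second-moment calculation then give, for each fixed $h$,
$$\mathbb E^\circ[\min(e^{\xi-\omega/2},h)\mid\mathcal D]-\mathbb E_g\min(e^{\sqrt\omega g-\omega/2},h)\to0$$
in probability. Letting $h\to\infty$ shows that $\bar{\mathcal L}_s\ge\ell_s-o_P(1)$.

The limit law of $\ell_s$ has mean one, while $\mathbb E^\circ\bar{\mathcal L}_s\le1$. By Fatou's lemma $\mathbb E^\circ\min(\bar{\mathcal L}_s,\ell_s)\to1$, and so $\bar{\mathcal L}_s=\ell_s+o_P(1)$. Bayes' formula now gives
$$V_1=v(H_1(V^\circ);S^\circ)+o_{\mathbb P}(1).$$
By Lemma A3, the limit of $(z_1,V_1)$, given $(Q,R)$, is the pair $(z,v)$ of Definition 2 with matrix $S$.

*Step 3: the fixed-point equation.* Let $\psi$ be bounded and continuous. The unrevealed vertices are exchangeable, so
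$$\mathbb E[\psi(\hat Q,\hat R)\hat Q]=\mathbb E[\psi(\hat Q,\hat R)V_1V_1^\top]+o(1).$$
It follows that $Q=\Psi(S)$ almost surely.

Similarly, $\hat R=\mathbb E[V^\top\hat\Sigma Z/n\mid\mathcal D]$ gives
$$\mathbb E[\psi(\hat Q,\hat R)\hat R]=\mathbb E\big[\psi(\hat Q,\hat R)V_1(\hat\Sigma_{11}e_{z_1}+H')^\top\big]+o(1),$$
where $H'=H_1(\sqrt n\,YZ_{(1)}/T,0)$. The vector in parentheses is the first row of $\hat\Sigma Z$. Its second moment is $\mathbb E\|\hat\Sigma Z\|_F^2/n=O(1)$, so we may pass to the limit.

By Lemma A3, (6) and (10), the limit of $H'$ is conditionally Gaussian with mean $\bar RJe_z$. The limit $G$ of $H_1(V^\circ)$ has covariance $JR$ with it. Since $\mathbb E\nabla v=\mathbb E[\mathrm{diag}(v)-vv^\top]=\Pi-Q$, Gaussian integration by parts yields
$$R=Q+QJ\bar R+(\Pi-Q)JR .$$
Now $I-\Pi J+QJ=(I+Q\Gamma)(I-\Pi J)$ and $(I+J\bar R)J=\Gamma$. Solving for $R$ gives $JRJ=\Gamma(I+Q\Gamma)^{-1}Q\Gamma$. Thus $S=\mathcal S(Q)$. So $Q$ is almost surely a fixed point, $Q\preceq Q_*$, and $\mathrm{err}(S)\ge e_*$.

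*Step 4: the loss.* Fix an estimator and one of the $k!$ relabellings. By (10), its fraction of correct assignments is at most
$$n^{-1}\sum_j\max_c\sum_{s:\,c(s)=c}V_{js}+o_P(1).$$
Hence the lower limit of the Bayes risk is at least $\mathbb E\,\mathrm{err}(S)\ge e_*$. ∎

For the upper bounds, fix $z\in\mathcal Z_n$. A *sub-panel* is obtained by deleting deterministic sets of $o(n)$ rows and columns. A *rule* maps each sub-panel to an $n\times r$ matrix $V$. For the analysis we allow rules to use $z$ and auxiliary randomness. A rule has *state* $(Q,\tilde Q)$ if, along every sequence of sub-panels,
$$V^\top Z/n\to Q\quad\text{and}\quad V^\top V/n\to\tilde Q\quad\text{in probability,}$$
and $\max_j\mathbb E[|V_j|^p;\mathcal E]=O(1)$ for every $p$.

**Lemma A4.** *Run Steps 1–3 of Algorithm 1 without alignment, using any fixed matrix $W$ and a rule of state $(Q,\tilde Q)$. Then $\max_i\mathbb E[|H_i|^p;\mathcal E]=O(1)$ for every $p$. The empirical law of the pairs $(z_i,H_i)$ converges in probability, with all moments, to the law under which $z\sim\pi$ and $H\sim N(\mathsf Me_z,\mathsf C)$, where*
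$$\mathsf M=\alpha WQ\Gamma+\sum_{l\ge2}J_lQJ_l+\alpha^{-1}J_2Q\mathbf 1\pi^\top J_2,$$
$$\mathsf C=\alpha W(\tilde Q+Q\Gamma Q^\top)W^\top+\sum_{l\ge2}J_l\tilde QJ_l+\alpha^{-1}J_2Q\mathbf 1\mathbf 1^\top Q^\top J_2 .$$
*This remains true if each $V^{\mathcal I\mathcal T}$ is multiplied by a permutation matrix that does not use the columns in $\mathcal I$ and equals $I$ whp.*

*Proof.* Fix $i\in\mathcal I$. Given the graph, the rows in $\mathcal T$ are independent of $V=V^{\mathcal I\mathcal T}$. So $V^\top Y_t/\|V\|_F$ has bounded moments for $t\in\mathcal T$. By Hölder's inequality, so does $U^{\mathcal I}_t$ on $\mathcal E$.

The score is linear in the pair $(U^{\mathcal I},V^{\mathcal I})$. After normalising this pair, Lemma A2, (9) and Cauchy–Schwarz bound all moments of its score on $\mathcal E$. Here the earlier results are applied to the retained rows. A further use of Hölder's inequality proves the first assertion.

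Let $U^*=n^{-1/2}YZ_{(i)}J$. By Lemma A1(a),
$$V^\top\Sigma V/n\to\tilde Q+Q\Gamma Q^\top,\qquad V^\top\Sigma Z_{(i)}J/n\to Q(I+\Gamma\Pi)J=Q\Gamma .$$
The conditional law of large numbers applies within each row fold. The moment bounds upgrade it to convergence in $L^1(\mathcal E)$, uniformly over folds. Averaging over folds gives
$$U^{\mathcal I\top}U^{\mathcal I}/n\to\alpha W(\tilde Q+Q\Gamma Q^\top)W^\top,\qquad U^{\mathcal I\top}U^*/n\to\alpha WQ\Gamma .$$
The extra permutations affect neither these limits nor the moment bounds, and the pair remains $i$-free. Lemma A3 and (6) show that $H_i$ is asymptotically $N(\mathsf Me_{z_i},\mathsf C)$.

For another $j\in\mathcal I$, the score $H_j$ is $i$-free, because $V^{\mathcal I}_i=0$. Lemma A3 therefore makes $H_i$ and $H_j$ asymptotically independent. Chebyshev's inequality gives a law of large numbers within each column fold, and averaging over folds completes the proof. ∎

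An estimator $V$ whose rows are probability vectors or zero has *quality* $Q$ if $VO$ has state $(Q,Q)$ for some $O\in\mathfrak G$ that is a function of $V$ and $z$.

**Lemma A5 (Initial estimate).** *Suppose that $\alpha\ge\alpha_0$, with $\alpha_0$ enlarged if necessary, or that the model is symmetric and $\nu>1$. Then for some $\kappa>0$ there is a polynomial-time estimator of quality $\Psi(\kappa\Gamma)$.*

*Proof.* Keeping a fixed positive fraction of the rows unused, we first find an $n\times k$ matrix $E$ with orthonormal columns such that whp
$$N:=E^\top(\Sigma-I)E\succeq c_0I, \tag{11}$$
where $c_0>0$ is determined by the parameters.

*Large $\alpha$.* The sample covariance of half the rows is whp within $C/\sqrt\alpha$ of $I+Z\Gamma Z^\top/n$, with $C$ independent of $\alpha,\tau$. The $k$ nonzero eigenvalues of $Z\Gamma Z^\top/n$ are at least $\theta_0-o(1)$. So the top $k$ sample eigenvectors satisfy (11) with $c_0=\theta_0/2$.

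*Symmetric model.* We combine a linear recursion with validation on held-out data, in the spirit of Hopkins and Steurer (2017). Use a fraction $1-2\eta$ of the rows, with $\eta$ so small that $\nu$ still exceeds one after $\alpha,\tau$ are multiplied by $1-2\eta$. The recursion below uses these reduced values.

Let $\chi=Z\mathbf e\in\{\pm1\}^n$. Apply Lemma A4 with $W=2\theta I$ to a rule $V=u\mathbf e^\top$ of state $(\frac\mu2\mathbf e\mathbf e^\top,\rho\,\mathbf e\mathbf e^\top)$. Then
$$\mathsf M=2\mu\nu\,\mathbf e\mathbf e^\top,\qquad\mathsf C=4(\nu\rho+\alpha\theta^3\mu^2)\,\mathbf e\mathbf e^\top .$$
The update $u_i=(H_i)_1/(2\nu)$ therefore preserves $\mu$ and maps $\rho$ to $\rho/\nu+(1+\alpha\theta^3/\nu^2)\mu^2$.

After $m$ nested steps the output is $\mathsf Pu^0$, where $u^0$ is the input vector and the $n\times n$ matrix $\mathsf P$ is computable from the data in polynomial time. The input $u^0=\chi$ has $\mu=\rho=1$. Hence $\chi^\top\mathsf P\chi/n\to1$ and $|\mathsf P\chi|^2\le C_0n$ whp, with $C_0$ independent of $m$.

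An independent standard Gaussian input $g$ has $\mu=0$ and $\rho=1$, so $|\mathsf Pg|^2/n\to\nu^{-m}$. The Paley–Zygmund inequality gives $|\mathsf Pg|^2\ge\|\mathsf P\|_F^2/2$ with conditional probability at least $1/12$. Thus $\|\mathsf P\|_F^2\le3n\nu^{-m}$ whp.

Let $\mathcal V$ be spanned by $\mathbf 1$ and the left singular vectors of $\mathsf P$ with singular value above $1/2$. Whp $\dim\mathcal V\le12n\nu^{-m}+1$. The projection $\chi_{\mathcal V}$ of $\chi$ satisfies $\chi^\top\mathsf P\chi\le|\chi_{\mathcal V}||\mathsf P\chi|+n/2$, so $|\chi_{\mathcal V}|^2\ge n/(5C_0)$ whp. Also $\mathbf 1^\top\chi_{\mathcal V}=o(n)$. By Lemma A1(a), the restriction of $\Sigma-I$ to $\mathcal V$ has two eigenvalues at least $\min(\phi,\theta/(5C_0))-o_P(1)$.

On a fresh fraction $\eta$ of the rows, the sample covariance restricted to $\mathcal V$ has error at most $C(\nu^{-m}/\eta)^{1/2}+o_P(1)$. For a large fixed $m$, its top two eigenvectors satisfy (11).

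*From (11) to the estimate.* Let $\hat\Sigma'$ be the sample covariance of the $T'$ unused rows, where $T'/n\to\alpha'>0$. Condition on the graph and on $E$. Then $\hat N=E^\top(\hat\Sigma'-I)E=N+o_P(1)$. Matrix errors below are in Frobenius norm.

Write the unused data as $G\Sigma^{1/2}$ with $G$ standard Gaussian. Write $\Sigma^{1/2}E=\tilde E(I+N)^{1/2}$, where $\tilde E$ has orthonormal columns. Conditioning on $G\tilde E$ shows that
$$\sqrt{T'}(G^\top G/T'-I)\tilde E=G'+O_P(1)$$
for a standard Gaussian $n\times k$ matrix $G'$. Since $\|\Sigma^{1/2}-I\|_F^2=o(n)$, Lemma A1(a) gives
$$\sqrt{T'}(\hat\Sigma'-I)E\hat N^{-1/2}=\sqrt{\alpha'}\,Z\Lambda O+G'(I+N^{-1})^{1/2}+o_P(\sqrt n).$$
Here $O$ is the orthogonal polar factor of $\Lambda^\top Z^\top E/\sqrt n$.

Add independent Gaussian noise with row covariance $(2/c_0)I-\hat N^{-1}$, and divide by $\sqrt{1+2/c_0}$. With $\kappa=\alpha'/(1+2/c_0)$, we obtain an observable matrix
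$$X=\sqrt\kappa\,Z\Lambda O+G''+o_P(\sqrt n),$$
where $G''$ is standard Gaussian and independent of $O$.

Choose $\hat O$ in a $(1/\log n)$-net of the $k\times k$ orthogonal matrices to maximise the likelihood of the rows of $X$ under the mixture $\sum_s\pi_sN(\sqrt\kappa\hat O^\top\Lambda^\top e_s,I)$. The log density ratio to $N(0,I)$ is Lipschitz in the observation, so the error $o_P(\sqrt n)$ is negligible and a uniform law of large numbers applies.

Finite Gaussian mixtures are identifiable. The limiting criterion is therefore maximised exactly when $\Lambda\hat O$ is a $\pi$-preserving row permutation of $\Lambda O$. Such a permutation preserves $\Gamma=\Lambda\Lambda^\top$ and so lies in $\mathfrak G$. By compactness, the posterior vectors of the fitted mixture have quality $\Psi(\kappa\Gamma)$. ∎

**Proof of Theorem 2(ii) and Theorem 3(i).** If the model is symmetric and $\nu\le1$, then $e_*=1/2$. The loss never exceeds $1/2$, so Theorem 2(i) suffices. In the remaining cases Lemma A5 applies. We show by induction that depth $m$ has quality $Q_m$.

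Suppose that depth $m-1$ has quality $Q=Q_{m-1}$. Consider two of its outputs, each multiplied by the permutation that gives it state $(Q,Q)$. Given the graph, the reserved rows are independent of both. So the alignment criterion divided by $n$ converges to
$$\mathrm{tr}(Q\Gamma QO)=\mathrm{tr}(Q\Gamma Q)-\tfrac12\|\Gamma^{1/2}(I-O)Q\|_F^2 .$$
Since $Q\succ0$ and $\Gamma$ has distinct rows, $O=I$ is the unique maximiser. Each alignment is therefore correct whp.

Let $O^{\mathcal I}$ be the permutation that gives $V^{\mathcal I}$ state $(Q,Q)$. Neither it nor the alignments of Step 2 use the columns in $\mathcal I$. The matrices $W$ and $F$ commute with $\mathfrak G$, so Lemma A4 applies to the scores of $(U^{\mathcal I}O^{\mathcal I},V^{\mathcal I}O^{\mathcal I})$. As $Q\mathbf 1=\pi$ and $W=\Gamma(I+Q\Gamma)^{-1}$, it gives
$$\mathsf M=\mathsf C=\mathcal S(Q).$$

The posterior map is equivariant under $\mathfrak G$, and the alignments of Step 4 fail on an expected fraction $o(1)$ of the vertices. Up to one global element of $\mathfrak G$, the empirical law of $(z_i,V_i)$ thus converges to that of $(z,v)$ in Definition 2 with $S=\mathcal S(Q_{m-1})$. This proves quality $Q_m$.

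The likelihoods in this experiment are linearly independent analytic functions, so ties between communities have probability zero. The expected loss is therefore at most $\mathrm{err}(\mathcal S(Q_{m-1}))+o(1)$. By Lemma 1, $\mathrm{err}(\mathcal S(Q_{m-1}))\to e_*$ as $m\to\infty$, and Theorem 2(i) supplies the matching bound. In the symmetric model, the proof of Lemma 1 gives $e_*=\Phi(-\sqrt{x_*})$ and the criterion $\nu>1$. ∎

**Proof of Theorem 3(ii).** Couple the data, through the same standard Gaussian matrix, with a sample of covariance $I+(\phi\mathbf 1\mathbf 1^\top+\theta\chi\chi^\top)/n$. By Lemma A1(a), the two sample covariances differ by $o_P(1)$ in operator norm.

We use the following result of Paul (2007) and Benaych-Georges and Nadakuditi (2011). In a Gaussian spiked covariance model, each simple spike $h>\alpha^{-1/2}$ produces a separated sample eigenvalue. Its eigenvector is asymptotically orthogonal to the other spikes, and its squared overlap with its own spike tends to $o_h^2=(\alpha h^2-1)/(\alpha h^2+h)$.

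Here $\phi>\theta>\alpha^{-1/2}$. By rotation invariance and the Davis–Kahan theorem, the rows of Blockbuster's eigenvector matrix, multiplied by $\sqrt n$, have the limiting empirical law
$$\Big(o_\phi+\sqrt{1-o_\phi^2}\,g_1,\ \ o_\theta\chi_i+\sqrt{1-o_\theta^2}\,g_2\Big),$$
jointly with the labels and up to column signs. Here $g_1,g_2$ are independent standard Gaussians.

Two-means on the normalised rows classifies by a sector of the plane, and the convergence is uniform over sectors. The loss is thus asymptotically at least the Bayes error of this law. That error is $\Phi(-\sqrt{x_B})$, because $o_\theta^2/(1-o_\theta^2)=x_B$.

Finally, $q(x)>x/(1+x)$ for $x>0$, since the posterior mean of a random sign is not linear. So the right side of (4) at $x_B$ exceeds $\alpha\theta^2x_B/(1+(1+\theta)x_B)=x_B$. Hence $x_*>x_B$. ∎

## References

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

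Benaych-Georges, F. and Nadakuditi, R. R. (2011). The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Adv. Math.* 227.

Brownlees, C., Guðmundsson, G. S. and Lugosi, G. (2022). Community detection in partial correlation network models. *J. Bus. Econom. Statist.* 40.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincaré inequalities. *Probab. Theory Related Fields* 143.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* 2.

Chernozhukov, V. et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econom. J.* 21.

Coja-Oghlan, A., Krzakala, F., Perkins, W. and Zdeborová, L. (2018). Information-theoretic thresholds from the cavity method. *Adv. Math.* 333.

Deshpande, Y., Abbe, E. and Montanari, A. (2017). Asymptotic mutual information for the balanced binary stochastic block model. *Inf. Inference* 6.

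Deshpande, Y., Montanari, A., Mossel, E. and Sen, S. (2018). Contextual stochastic block models. arXiv:1807.09596.

El Karoui, N. (2010). The spectrum of kernel random matrices. *Ann. Statist.* 38.

Feldman, M. J., Misiakiewicz, T. and Romanov, E. (2024). Sparse PCA: phase transitions in the critical regime. arXiv:2412.21038.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

Lelarge, M. and Miolane, L. (2019). Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Related Fields* 173.

Lu, C. and Sen, S. (2023). Contextual stochastic block model: sharp thresholds and contiguity. *J. Mach. Learn. Res.* 24.

Ma, Z. and Nandy, S. (2023). Community detection with contextual multilayer networks. *IEEE Trans. Inform. Theory* 69.

Martin, B., Agterberg, J., Cucuringu, M., Luati, A. and Sanna Passino, F. (2026). Spectral clustering of network time series via the sample covariance matrix. arXiv:2608.02922.

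Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19.

Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.

Schaub, M. T., Segarra, S. and Tsitsiklis, J. N. (2020). Blind identification of stochastic block models from dynamical observations. *SIAM J. Math. Data Sci.* 2.

Talagrand, M. (2011). *Mean Field Models for Spin Glasses*, Vol. I. Springer.

Wai, H.-T., Segarra, S., Ozdaglar, A. E., Scaglione, A. and Jadbabaie, A. (2020). Blind community detection from low-rank excitations of a graph filter. *IEEE Trans. Signal Process.* 68.
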